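\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Lap}{\mathscr{L}}
\newcommand{\Gr}{\mathscr{G}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\range}{range}

\title{A short proof of the consensus criteria for first-order multi-agent systems switching between continuous and discrete time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the consensus theorems of Zheng, Ma and Wang for first-order agents that switch arbitrarily between a continuous-time Laplacian flow and its discrete-time step with sampling period $h>0$. The network either is a fixed directed graph with a directed spanning tree or switches among finitely many connected undirected graphs, and $|1-h\lambda|<1$ for every nonzero Laplacian eigenvalue $\lambda$. We derive all three theorems, with exponential convergence, from one application of the Cauchy--Schwarz inequality: an inner product norm contracted by the step is also contracted by the flow. The flow therefore needs no analysis of its own, and no consensus or stability theorem is quoted. In the undirected case, the same argument covers odd sector-bounded protocols for a larger range of $h$.
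\end{abstract}

\section{Introduction}\label{s-intro}

Multi-agent coordination studies how a group can act as a whole when each member observes only a few others. Its most basic task is consensus, in which local exchanges of information must drive all states to one value. This task is a building block of formation control, flocking and distributed estimation.

For first-order agents, the continuous-time (CT) and discrete-time (DT) theories are both well developed. Jadbabaie et al.\ \cite{JLM} analyzed nearest neighbor averaging over changing graphs. Olfati-Saber and Murray \cite{OM} used the squared norm of the disagreement vector as a common Lyapunov function for switching topologies. Ren and Beard \cite{RB} gave criteria in terms of directed spanning trees. Guo and Dimarogonas \cite{GD} bounded the sampling interval for nonlinear protocols. Systems that alternate between the two kinds of time have also been studied. Zhai et al.\ \cite{ZLMY} showed that a stable CT subsystem and a stable DT subsystem share a Lyapunov function if their matrices commute or are symmetric. Zheng, Ma and Wang \cite{ZMW} proposed the switched multi-agent system considered here, and gave consensus criteria for undirected graphs, directed graphs and switching undirected topologies. Cristofaro and Mattioni \cite{CM} later allowed different graphs for the flow and the jumps.

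The arguments of \cite{ZMW} treat the two subsystems separately and then combine them. For directed graphs, they quote a CT consensus theorem and a DT consensus theorem from \cite{RB,GD}, commute the two evolutions, and distinguish three cases. For undirected graphs they use another method, with one Lyapunov estimate for each subsystem. Our aim is a single self-contained proof in which only the DT subsystem is examined. Firstly, we show that contraction of the DT step implies consensus under arbitrary switching, which settles connected undirected graphs at once. Secondly, for a fixed directed graph with a spanning tree, we find a contracted norm by a maximum principle and a rescaling of coordinates. Thirdly, we read off the results for finitely many connected undirected topologies and for odd sector-bounded protocols on them. Each result covers the whole range of sampling periods stated in \cite{ZMW}, and the last range is enlarged.

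The ingredients are classical, and our contribution is to combine them so that the CT half of the work disappears. It is well known that stability of an Euler discretization implies stability of a CT switched system; see Protasov and Jungers \cite{PJ}. The closest general result is that of Russo and Wirth \cite[Lemma 3.2(v) and Corollary 4.3]{RW} on matrix measures over time scales. Lemma~\ref{L-main} below is in essence its inner product case, where one line replaces the time-scale calculus. Lemma~\ref{L-tree} is the known fact that a spanning tree makes zero a simple Laplacian eigenvalue \cite{RB,CV}; we prove it by the maximum principle familiar from Markov chains. The rescaling is the standard one of \cite[Lemma 5.6.10]{HJ}. None of these results is assumed below.

Section~\ref{s-prelim} fixes the graph terminology and the model, and Section~\ref{s-main} contains the proofs. Two examples follow in Section~\ref{s-ex}, and Section~\ref{s-concl} concludes.

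We write $\one$ for the all-ones vector, $\one^{\perp}$ for its orthogonal complement in $\R^n$, and $I_n$ for the identity matrix. The symbol $\|\cdot\|_2$ denotes the Euclidean norm of a real or complex vector, and also the induced matrix norm. Superscripts $T$ and $H$ denote the transpose and the conjugate transpose. We take $n\ge2$ and $0^0=1$.

\section{Preliminaries}\label{s-prelim}

\subsection{Graph theory}\label{s-graph}

A weighted directed graph $\Gr$ on the vertices $1,\dots,n$ is given by weights $a_{ij}\ge0$. There is an edge from $j$ to $i$ when $a_{ij}>0$, that is, when agent $i$ receives the state of agent $j$. The graph has a directed spanning tree if some vertex, the root, has a directed path to every other vertex. The Laplacian $\Lap$ is defined by
\[
(\Lap v)_i=\sum_{j=1}^n a_{ij}(v_i-v_j),
\]
so that $\Lap\one=0$.

As in the theorems of \cite{ZMW}, undirected means that $a_{ij}=a_{ji}$. In that case $\Lap$ is symmetric, its range lies in $\one^{\perp}$, and
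\begin{equation}\label{e-form}
v^T\Lap v=\frac12\sum_{i,j=1}^n a_{ij}(v_i-v_j)^2 .
\end{equation}
If the graph is also connected, this form vanishes only on constant vectors. Hence $\one^{\perp}$ has an orthonormal basis of eigenvectors of $\Lap$, with eigenvalues $0<\lambda_2\le\dots\le\lambda_n$.

\subsection{System model}\label{s-model}

Let $x(t)\in\R^n$ collect the states of the agents, let $\Lap(t)$ be the Laplacian of the network at time $t$, and let $h>0$ be the sampling period. The switched multi-agent system of \cite{ZMW} consists of the two subsystems
\begin{subequations}\label{e-sys}
\begin{align}
\dot x(t)&=-\Lap(t)x(t),\label{e-ct}\\
x(t+1)&=(I_n-h\Lap(t))x(t).\label{e-dt}
\end{align}
\end{subequations}
A switching law is any family of disjoint intervals $(\tau,\tau+1)\subset[0,\infty)$, called DT steps. The state crosses each of them by \eqref{e-dt}, and times inside a step are disregarded. On the remaining intervals, a solution is locally absolutely continuous and satisfies \eqref{e-ct} almost everywhere. Thus $t=t_c+t_d$, where $t_c$ is the time spent in the CT subsystem up to $t$ and $t_d$ is the number of completed DT steps. No dwell time is imposed.

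\begin{definition}
The system reaches consensus under arbitrary switching if, for every switching law and every solution, $x(t)\to x^*\one$ as $t\to\infty$ for some $x^*\in\R$. The consensus is exponential if
\[
\|x(t)-x^*\one\|_2\le Ce^{-\alpha t}\|x(0)-x^*\one\|_2
\]
with constants $C,\alpha>0$ independent of the solution and of the switching.
\end{definition}

\section{Main results}\label{s-main}

We treat a fixed undirected graph, a fixed directed graph and switching topologies in turn. All three cases rest on the following lemma, whose contraction hypothesis involves only the DT step.

\begin{lemma}\label{L-main}
Let $\R^n=\R\one\oplus W$, where $W$ contains the range of every $\Lap(t)$. Suppose that an inner product norm $\|\cdot\|$ on $W$ and a number $q\in[0,1)$ satisfy
\begin{equation}\label{e-step}
\|(I_n-h\Lap(t))y\|\le q\|y\|\qquad\text{for all $y\in W$ and all $t$.}
\end{equation}
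Then system \eqref{e-sys} reaches exponential consensus under arbitrary switching. More precisely, if $x^*$ is the number with $x(0)-x^*\one\in W$, then
\begin{equation}\label{e-rate}
\|x(t)-x^*\one\|\le e^{-(1-q)t_c/h}\,q^{t_d}\,\|x(0)-x^*\one\|.
\end{equation}
\end{lemma}
\noindent{\bf Proof.} Since $\Lap(t)\one=0$, the vector $\delta=x-x^*\one$ also solves \eqref{e-sys}. It stays in $W$, because its derivative and its jumps lie in $W$. A DT step multiplies $\|\delta\|$ by at most $q$. In the CT subsystem, the Cauchy--Schwarz inequality and \eqref{e-step} give, almost everywhere,
\[
\frac h2\,\frac{d}{dt}\|\delta\|^2
=\langle\delta,(I_n-h\Lap(t))\delta\rangle-\|\delta\|^2
\le-(1-q)\|\delta\|^2 .
\]
So a CT interval of length $\ell$ multiplies $\|\delta\|$ by at most $e^{-(1-q)\ell/h}$, and \eqref{e-rate} follows. As $q\le e^{-(1-q)}$, the consensus is exponential with $\alpha=(1-q)/\max\{h,1\}$. $\blacksquare$

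\medskip
For a fixed undirected graph, the Euclidean norm satisfies \eqref{e-step}.

\begin{theorem}[{\cite[Theorem 1]{ZMW}}]\label{T-und}
Let the network be a fixed connected undirected graph, and let $0<h<2/\lambda_n$. Then system \eqref{e-sys} reaches exponential consensus under arbitrary switching, and $x^*$ is the average of the initial states.
\end{theorem}
\noindent{\bf Proof.} On $W=\one^{\perp}$, the map $I_n-h\Lap$ is diagonal in an orthonormal basis. Hence Lemma~\ref{L-main} applies with the Euclidean norm and $q=\max_{i\ge2}|1-h\lambda_i|<1$. $\blacksquare$

\begin{remark}\label{R-gap}\rm
The proofs of Theorems 1 and 3 in the arXiv version of \cite{ZMW} use $|1-h\lambda_2|$ as the contraction factor of a DT step. This is correct for $h\le2/(\lambda_2+\lambda_n)$, where $q=1-h\lambda_2$ and \eqref{e-rate} is exactly the fixed-graph estimate given there. It fails if $\lambda_2<\lambda_n$ and $h>2/(\lambda_2+\lambda_n)$; see Example~\ref{E-und}. The statements of those theorems are unaffected.
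\end{remark}

We turn to the central case of a fixed directed graph. The spanning tree is needed only to produce the subspace $W$.

\begin{lemma}\label{L-tree}
If $\Gr$ has a directed spanning tree, then $\ker\Lap=\R\one$ and $\R^n=\R\one\oplus\range\Lap$.
\end{lemma}
\noindent{\bf Proof.} Let $\Lap v=c\one$ with $v\in\R^n$. Changing the sign of $v$ if necessary, assume $c\le0$. At any vertex $i$ where $v$ is maximal, $c=\sum_j a_{ij}(v_i-v_j)$ is a sum of nonnegative terms. Hence $c=0$, and $v$ is also maximal at every $j$ with $a_{ij}>0$. Following the tree backwards, we find that $v$ is maximal at the root. Since $c=0$, the same holds for $-v$, so $v$ is constant. Thus $\ker\Lap=\R\one$ and $\one\notin\range\Lap$, and counting dimensions gives the direct sum. $\blacksquare$

\begin{theorem}[{\cite[Theorem 2]{ZMW}}]\label{T-dir}
Let the network be a fixed directed graph with a directed spanning tree, and let
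\begin{equation}\label{e-h}
0<h<\min_{\lambda\ne0}\frac{2\re\lambda}{|\lambda|^2},
\end{equation}
where $\lambda$ runs over the nonzero eigenvalues of $\Lap$ (the quotient is undefined at $\lambda=0$). Then system \eqref{e-sys} reaches exponential consensus under arbitrary switching.
\end{theorem}
\noindent{\bf Proof.} Let $W=\range\Lap$, identified with $\R^{n-1}$ by any basis, and let $P$ be the restriction of $I_n-h\Lap$ to this invariant subspace. By Lemma~\ref{L-tree}, $\Lap$ is injective on $W$. So each eigenvalue of $P$ equals $1-h\lambda$ for a nonzero eigenvalue $\lambda$ of $\Lap$, and \eqref{e-h} gives
\[
|1-h\lambda|^2=1-h\,(2\re\lambda-h|\lambda|^2)<1 .
\]
Choose a complex invertible matrix $S$ such that $SPS^{-1}$ is upper triangular. Dividing the $j$th row of $S$ by $\varepsilon^{j}$, for each $j$, multiplies the $(j,k)$ entry of $SPS^{-1}$ by $\varepsilon^{k-j}$. As $\varepsilon\to0$, the resulting matrix tends to its diagonal part, whose norm is less than $1$. We may therefore assume that $q=\|SPS^{-1}\|_2<1$. The norm $\|y\|=\|Sy\|_2$ on $W$ comes from the inner product $\re\,(Sy)^H(Sz)$ and satisfies $\|Py\|\le q\|y\|$. Now apply Lemma~\ref{L-main}. $\blacksquare$

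\begin{remark}\rm
Together with both lemmas, this proof takes three facts from linear algebra: the rank--nullity formula, the existence of a triangular form, and the Cauchy--Schwarz inequality. It uses no matrix exponential, Jordan form or Perron--Frobenius theory. It also needs no commutation of the two evolutions and no case distinction on $t_c$ and $t_d$. The convergence of each subsystem under \eqref{e-h}, which is the input to the proof in \cite{ZMW}, comes out as the special case $t_d=0$ or $t_c=0$.
\end{remark}

\begin{remark}\label{R-sharp}\rm
If $w^T\Lap=0$ and $w^T\one=1$, then $w^T$ annihilates $W$, so $x^*=w^Tx(0)$, as in \cite{ZMW}. The range \eqref{e-h} cannot be enlarged. Indeed, let $\Lap v=\lambda v$ with $v\ne0$, $\lambda\ne0$ and $|1-h\lambda|\ge1$. Then $\Lap(I_n-h\Lap)^kv=\lambda(1-h\lambda)^kv$ does not tend to $0$. Under DT steps alone, consensus therefore fails from the real part or from the imaginary part of $v$.
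\end{remark}

Now let the network vary in a finite family $\{\Gr_s:s\in\mathscr J_0\}$ with Laplacians $\Lap_s$, so that $\Lap(t)=\Lap_{\sigma(t)}$ for a switching signal $\sigma$.

\begin{theorem}[{\cite[Theorem 3]{ZMW}}]\label{T-sw}
Let each of the finitely many graphs $\Gr_s$ be undirected and connected, and let $0<h<\min_s 2/\lambda_n(\Lap_s)$. Then system \eqref{e-sys} reaches exponential consensus on the initial average, under arbitrary switching of both the subsystem and the topology.
\end{theorem}
\noindent{\bf Proof.} The subspace and the norm in the proof of Theorem~\ref{T-und} do not depend on the graph. Hence Lemma~\ref{L-main} applies with $q=\max_s\max_{i\ge2}|1-h\lambda_i(\Lap_s)|<1$. $\blacksquare$

\medskip
Finally, the nonlinear protocol of \cite{ZMW} replaces \eqref{e-sys} by
\begin{equation}\label{e-nl}
\dot x(t)=u(t),\qquad x(t+1)=x(t)+hu(t),\qquad
u_i(t)=\sum_{j=1}^n a_{ij}(t)f(x_j(t)-x_i(t)).
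\end{equation}
Here $f:\R\to\R$ is odd and $\gamma_1r\le f(r)\le\gamma_2r$ for $r>0$, with $0<\gamma_1<\gamma_2$. Solutions are understood as in Section~\ref{s-model}.

\begin{corollary}\label{C-nl}
Let each of the finitely many graphs $\Gr_s$ be undirected and connected, let $f$ be as above, and let
\[
0<h<\frac1{\gamma_2}\min_s\frac{2}{\lambda_n(\Lap_s)} .
\]
Then every solution of \eqref{e-nl} converges exponentially to consensus on the initial average, under arbitrary switching of both the subsystem and the topology.
\end{corollary}
\noindent{\bf Proof.} We use the usual device of absorbing $f$ into the weights. Write $f(r)=g(r)r$ with $g(0)=\gamma_1$, so that $g$ is even and takes values in $[\gamma_1,\gamma_2]$. A given solution of \eqref{e-nl} solves \eqref{e-sys} for the symmetric weights $a_{ij}(t)g(x_j(t)-x_i(t))$. By \eqref{e-form}, the eigenvalues of their Laplacian on $\one^{\perp}$ lie in the fixed interval
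\[
K=\Big[\gamma_1\min_s\lambda_2(\Lap_s),\ \gamma_2\max_s\lambda_n(\Lap_s)\Big]\subset(0,2/h).
\]
Apply Lemma~\ref{L-main} with $W=\one^{\perp}$, the Euclidean norm and $q=\max_{\lambda\in K}|1-h\lambda|<1$. $\blacksquare$

\medskip
Corollary 1 of \cite{ZMW} has the smaller factor $\gamma_1/\gamma_2^2$ in place of $1/\gamma_2$. The factor $1/\gamma_2$ is the best possible for this class of functions, by Remark~\ref{R-sharp} applied to $f(r)=\gamma_2r$ and a graph with the largest $\lambda_n(\Lap_s)$.

\section{Examples}\label{s-ex}

The two examples below are small enough to be computed exactly.

\begin{example}\rm
Take the directed path $1\to2\to3$ with unit weights. Its Laplacian has eigenvalues $0,1,1$ and is not diagonalizable. Condition \eqref{e-h} reads $0<h<2$, and we take $h=3/2$. Here $W=\{y:y_1=0\}$, and a DT step acts on $W$ by
\[
(y_2,y_3)\mapsto\big(-\tfrac12y_2,\ \tfrac32y_2-\tfrac12y_3\big).
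\]
It sends $(0,1,0)^T$ to $(0,-\frac12,\frac32)^T$, which increases both the Euclidean norm and the spread $\max_iy_i-\min_iy_i$. In the rescaled coordinates $(y_2,y_3/6)$, however, its matrix is
\[
\begin{pmatrix}-1/2&0\\ 1/4&-1/2\end{pmatrix},
\]
whose norm is at most $3/4$. All agents therefore converge to $x_1(0)$. In the norm $(y_2^2+y_3^2/36)^{1/2}$, the error is at most $e^{-t_c/6}(3/4)^{t_d}$ times its initial value.
\end{example}

\begin{example}\label{E-und}\rm
Let the network switch among the three undirected paths on three vertices, with unit weights. Each Laplacian has eigenvalues $0,1,3$, so Theorem~\ref{T-sw} requires $h<2/3$. For $h=3/5$ we get $q=4/5$, and the Euclidean error is at most $e^{-t_c/3}(4/5)^{t_d}$ times its initial value. On the path with middle vertex $2$, a DT step multiplies $(1,-2,1)^T$ by $-4/5$. Thus $q$ cannot be replaced by $|1-h\lambda_2|=2/5$, as noted in Remark~\ref{R-gap}.
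\end{example}

\section{Conclusions}\label{s-concl}

The consensus theorems of \cite{ZMW} all follow from the contraction of a single DT step, because the CT subsystem inherits that contraction through the Cauchy--Schwarz inequality. The Euclidean norm serves for finitely many connected undirected graphs, and a rescaled triangular form gives the norm for a fixed directed graph with a spanning tree. Under the original bounds on the sampling period, the convergence is exponential and uniform in the switching law. Lemma~\ref{L-main} also applies to switching directed graphs that share a subspace $W$ and a contracted norm, and it would be of interest to describe such families in graph terms.

\end{document}
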